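\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Khatri--Rao starts for preconditioned eigensolvers:\\
rank one can fail for LOBPCG, polylogarithmic rank\\
suffices for well-preconditioned PINVIT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eigensolvers that work in a low-rank format cannot be started with a Gaussian matrix, and random Khatri--Rao products are the natural substitute. For methods that are linear in the starting block, a subspace embedding property justifies this choice. Bujanovi\'c, Grubi\v si\'c, Kressner and Lam left open whether it can be justified for preconditioned eigensolvers, which are nonlinear. We give a negative and a positive answer. First, we construct a well-conditioned generalized eigenvalue problem and a spectrally equivalent preconditioner, all of Kronecker rank at most four, for which single-vector LOBPCG stops with zero residual at a wrong eigenvalue from every rank-one starting vector, although it succeeds almost surely from a Gaussian vector. Second, we prove that preconditioned inverse (subspace) iteration, PINVIT, converges globally when it is started with Gaussian combinations of the columns of a Khatri--Rao product with any number of factors. For dimension $n$ and condition number $\kappa$, with high probability $O(\log^2 n\kappa)$ columns and $O(\log n\kappa)$ steps suffice to reach relative accuracy $\eps$. The constants are polynomial in $1/\eps$, the block size $\ell$, and $\lambda_\ell/\lambda_1$. The preconditioner must have contraction factor at most $1/4$ for a single vector, and at most a small multiple of $(\log n\kappa)^{-1/2}$ for a block.
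\end{abstract}

\section{Introduction}

Preconditioned eigensolvers compute the smallest of the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of a pencil $(A,B)$ of symmetric positive definite matrices without solving linear systems with $A$. They use a symmetric positive definite preconditioner $T\approx A^{-1}$, whose quality is measured by the contraction factor
\[
 \gamma=\|I-TA\|_A .
\]
The basic method is preconditioned inverse subspace iteration (PINVIT),
\begin{equation}\label{eq:pinvit}
 X_{t+1}=X_t-T(AX_t-BX_t\Theta_t),\qquad
 \Theta_t=(X_t^\top BX_t)^{-1}X_t^\top AX_t,\qquad X_t\in\R^{n\times\ell}.
\end{equation}
The span of $X_{t+1}$ depends only on the span of $X_t$, so orthonormalization and Rayleigh--Ritz rotations can be ignored. LOBPCG~\cite{Kny} accelerates \eqref{eq:pinvit} by a locally optimal three-term recurrence.

\paragraph{Khatri--Rao starting blocks.}
Let $n=n_1\cdots n_d$ with all $n_i\ge2$. A \emph{Gaussian Khatri--Rao matrix} $\Omega\in\R^{n\times r}$ has independent columns $\omega_1\otimes\dots\otimes\omega_d$, where the $\omega_i\in\R^{n_i}$ are independent standard Gaussian vectors. For $d=2$, Bujanovi\'c, Grubi\v si\'c, Kressner and Lam~\cite{BGKL} proved an oblivious subspace embedding property for $\Omega$ and deduced that it is a valid input for contour integral eigensolvers. They also used $\Omega$ to start a low-rank variant of LOBPCG. In \cite[Section 4.1]{BGKL} they point out that this use lacks a justification, even for PINVIT.

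An embedding property alone does not provide one. It shows that $X_0$ has an overlap with the wanted eigenvectors, typically of size $n^{-1/2}$. An inexact preconditioner can change this overlap by an amount of order $\gamma$ in one step, and the change depends nonlinearly on $X_0$. The unsuccessful starts therefore form a curved set. Results for Gaussian starts do not help either, because tensors of low rank form a null set, which could lie inside the unsuccessful set.

Our first result, Theorem~\ref{thm:fail}, shows that this does happen. For $d=2$ we give a pencil with eigenvalues $1,5,17$ and a spectrally equivalent preconditioner such that single-vector LOBPCG returns an exact eigenvector for the eigenvalue $5$ after two steps, from \emph{every} rank-one vector. From a Gaussian vector it converges to the eigenvalue $1$ almost surely.

\paragraph{Global convergence from mixed Khatri--Rao columns.}
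Our main result, Theorem~\ref{thm:main}, concerns the starting block
\begin{equation}\label{eq:start}
 X_0=\Omega G,\qquad G\in\R^{r\times\ell}\ \text{standard Gaussian and independent of }\Omega .
\end{equation}
For $d=2$ this block has rank at most $r$ in the block low-rank format of \cite{BGKL}. Let $\kappa$ be the product of the condition numbers of $A$ and $B$. We show that, with probability $1-\delta$, the iteration \eqref{eq:pinvit} approximates $\lambda_1,\dots,\lambda_\ell$ to relative accuracy $\eps$ after
\[
 N=\operatorname{poly}(\ell,\lambda_\ell/\lambda_1,1/\eps)\cdot\log(n\kappa/\delta)
\]
steps, provided that $\ell^3N^2\lesssim r\le n$. We assume $\gamma\le1/4$ if $\ell=1$, and $\gamma^2\lesssim\eps/N$ for general $\ell$. No eigenvalue gap, no Kronecker structure of $A,B,T$, and no noise during the iteration are needed. The order $d$ enters only through $\log n$.

\paragraph{Related work.}
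The embedding bound of \cite{BGKL} has been improved to a nearly linear one by Beretta and Musco~\cite{BM}. Cama\~no, Epperly, Meyer and Tropp~\cite{CEMT} showed that one-sided injectivity suffices for many algorithms and established it for Khatri--Rao matrices. These results concern subspaces that are independent of $\Omega$. We need injectivity on vectors that the eigensolver itself produces from $\Omega$.

The classical analyses of PINVIT~\cite{BPK,KN,Ney} guarantee convergence to the smallest eigenvalues only from a good initial guess, for example one with Rayleigh quotient below $\lambda_2$. Alimisis, Kressner, Shao and Vandereycken~\cite{AKSV} relax this, for a variant of PINVIT, to a condition on the initial angle. Their condition asks for an overlap that exceeds a measure of the distortion caused by $T$, which a random vector in high dimension does not have in general. PINVIT with low-rank truncation is analyzed in \cite{BKP}. For general nonconvex problems, gradient descent avoids strict saddle points from almost every start~\cite{LSJR}. It may need exponential time to do so~\cite{Du}, unless noise is added~\cite{Jin}.

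We borrow several ideas. The subdivision argument in the appendix follows the pattern of Yomdin's bound on volume growth~\cite{Yom}. Its basic step is a Lyapunov--Perron splitting, and charging unfavourable stages to the decrease of the objective is familiar from \cite{Jin}. The counterexample uses the known fact that real rank-one vectors do not detect Kronecker products of skew-symmetric matrices; see, e.g., \cite{MA,Woo}.

\paragraph{Structure of the paper.}
Section~\ref{sec:fail} contains the counterexample. Section~\ref{sec:main} states and proves the convergence theorem. The proof of one ingredient, Proposition~\ref{prop:slow}, is given in the appendix. All statements refer to exact arithmetic.

\section{LOBPCG with a rank-one starting vector}\label{sec:fail}

Let $\rho_t$ be the Rayleigh quotient of $x_t$. Single-vector LOBPCG chooses $x_{t+1}$ to minimize the Rayleigh quotient on $\spann\{x_{t-1},x_t,T(A-\rho_tB)x_t\}$, where $x_{-1}$ is omitted. In this section $n=n_1n_2$, and $n_1,n_2$ are multiples of $4$. We begin with a matrix algebra to which all rank-one vectors look the same.

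\begin{lemma}\label{lem:phi}
There is a unital algebra homomorphism $\Phi\colon\R^{4\times4}\to\R^{n\times n}$ with $\Phi(F^\top)=\Phi(F)^\top$ such that every $\Phi(F)$ is a sum of four Kronecker products and
\[
 x^\top\Phi(F)x=\tfrac14\tr(F)\,\|x\|_2^2\qquad\text{for all }x=\omega_1\otimes\omega_2 .
\]
\end{lemma}
\begin{proof}
Identify $\R^4$ with the quaternions. Let $J_0,\dots,J_3$ and $J_0',\dots,J_3'$ be the matrices of left and right multiplication by $1,\mathrm i,\mathrm j,\mathrm k$. The two families commute, and their members with nonzero index are skew-symmetric. The sixteen products $J_aJ_b'$ form a basis of $\R^{4\times4}$, and all but $J_0J_0'=I$ have trace zero. Define
\[
 \Phi(J_aJ_b')=(I_{n_1/4}\otimes J_a)\otimes(I_{n_2/4}\otimes J_b').
\]
This respects products and transposes. Collecting the terms with the same $a$ gives four Kronecker products. The last identity holds on the basis, because the quadratic form of a skew-symmetric matrix vanishes.
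\end{proof}

\begin{theorem}\label{thm:fail}
There are symmetric positive definite $A,B,T\in\R^{n\times n}$, each a sum of four Kronecker products and with condition number independent of $n$, such that $(A,B)$ has the eigenvalues $1,5,17$, the spectrum of $TA$ lies in $[9/5,250]$, and single-vector LOBPCG behaves as follows.
\begin{itemize}
\item[(i)] Let $x_0=\omega_1\otimes\omega_2\ne0$. Then the $B$-angle between $x_0$ and the eigenspace for $1$ has squared cosine $33/196$. Nevertheless $x_2$ is an exact eigenvector for $5$, so the method stops.
\item[(ii)] Let $x_0$ be a Gaussian vector, or be given by \eqref{eq:start} with $\ell=1$ and $r\ge4$. Then almost surely $\rho_2<5$ and $\rho_t\to1$.
\end{itemize}
\end{theorem}
\begin{proof}
For a scalar $\alpha$ and a $2\times2$ matrix $F$, write $\alpha\oplus F=\diag(\alpha,\alpha,F)$. Set
\[
 \Lambda=\diag(1,1,5,17),\qquad
 T_0=\tfrac95\oplus\begin{bmatrix}35&12\\12&5\end{bmatrix},\qquad
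 \Sigma=\tfrac{33}2\oplus\begin{bmatrix}54&65\\65&109\end{bmatrix},
\]
and
\[
 A=\Phi(\Sigma^{1/2}\Lambda\Sigma^{1/2}),\qquad B=\Phi(\Sigma),\qquad T=\Phi(\Sigma^{-1/2}T_0\Sigma^{-1/2}).
\]
The eigenvalues of $TA$ are $9/5$ and $130\pm\sqrt{14265}$. The substitution $y=\Phi(\Sigma^{1/2})x$ turns the method into LOBPCG for $(\Phi(\Lambda),I)$ with preconditioner $\Phi(T_0)$.

Define a symmetric positive semidefinite matrix $\Sigma_0$ by requiring $y_0^\top\Phi(F)y_0=\tr(F\Sigma_0)$ for all $F$. Every vector in the method has the form $\Phi(F)y_0$. We represent it by $F$, so that inner products become $\tr(F^\top F'\Sigma_0)$.

(i) By Lemma~\ref{lem:phi}, $\Sigma_0$ is a multiple of $\Sigma$. Since $\tr\Sigma=196$, we obtain the stated angle and $\rho_0=11$. The first search space contains
\[
 F_1=-\tfrac1{12}\big(6I+T_0(\Lambda-11I)\big)=1\oplus\begin{bmatrix}17&-6\\6&-3\end{bmatrix},
\]
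and
\[
 \tr\big((\Lambda-6I)F_1\Sigma\big)=-165-528+693=0,\qquad
 \tr\big((\Lambda-6I)F_1\Sigma F_1^\top\big)=-165-6270+6435=0 .
\]
Hence $F_1$ is a Ritz vector with Ritz value $6$. The other Ritz value is at least $11$, so $F_1$ represents $y_1$. The next preconditioned residual is
\[
 F_2=T_0(\Lambda-6I)F_1=(-9)\oplus\begin{bmatrix}197&-186\\126&-93\end{bmatrix},
 \quad\text{and}\quad
 F_2-21F_1+30I=0\oplus\begin{bmatrix}-130&-60\\0&0\end{bmatrix}.
\]
The last matrix represents an eigenvector $v$ for the eigenvalue $5$, and the second search space is $\spann\{y_0,y_1,v\}$. The form $\Phi(\Lambda)-5I$ is positive definite on $\spann\{y_0,y_1\}$ and has $v$ in its kernel. So $v$ is the unique minimizer up to scaling.

(ii) Whenever the initial residual is nonzero, the first search space is two-dimensional with distinct Ritz values. Thus $\rho_0$, $\rho_1$ and, locally, the coefficients in $F_1=aI+bT_0(\Lambda-\rho_0I)$, $a^2+b^2=1$, are analytic functions of $\Sigma_0$. Let $\Delta(\Sigma_0)$ be the $3\times3$ determinant formed by the entries $(1,1)$, $(4,3)$, $(4,4)$ of the matrices
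\[
 I,\qquad T_0(\Lambda-\rho_0I),\qquad T_0(\Lambda-\rho_1I)F_1 .
\]
If $\Sigma_0\succ0$ and $\Delta\ne0$, a combination of these matrices has leading entry $1$ and a zero last row. Its Rayleigh quotient is below $5$, so $\rho_2<5$.

The function $\Delta^2$ is analytic on the positive definite cone and continuous at $\Sigma_0=(e_3+e_4)(e_3+e_4)^\top$. At this point $\rho_0=11$, $\rho_1=5$, and $F_1$ is a multiple of $42I+T_0(\Lambda-11I)$. The three triples of entries are proportional to $(1,0,1)$, $(3,12,-5)$ and $(1,25,-25)$, which are linearly independent. Hence $\Delta\neq0$ almost everywhere on the cone.

On the invariant subspace $\R^4\otimes\R^4$, the representation $\Phi$ is orthogonally equivalent to four copies of the standard one. Therefore every positive semidefinite $\Sigma_0$ arises from some $x_0$ of rank at most four. For both starting distributions, $\Sigma_0$ is thus a polynomial map of Gaussian variables whose image has interior points. By Sard's theorem its Jacobian has full rank somewhere, and hence almost everywhere. So $\Sigma_0$ has a density, and $\rho_2<5$ almost surely.

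Finally, scale $T$ so that $\gamma<1$. By the estimate of Knyazev and Neymeyr~\cite{KN}, a PINVIT step from a Rayleigh quotient $\rho<5$ multiplies $(\rho-1)/(5-\rho)$ by at most $(\gamma+(1-\gamma)/5)^2<1$. An LOBPCG step does at least as well.
\end{proof}

All vectors in part (i) have rank at most four, so the failure has nothing to do with truncation. Both coefficients in $F_1$ are nonzero, so the usual implementation with a search direction, as in \cite{BGKL}, produces the same iterates.

\section{Global convergence of PINVIT with random Khatri--Rao products}\label{sec:main}

Let $\theta_1^{(t)}\le\dots\le\theta_\ell^{(t)}$ be the Ritz values of $(A,B)$ on the span of $X_t$. From now on $\|\cdot\|$ is the Frobenius norm, and $C,c>0$ denote absolute constants that may change from line to line.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_*$ with the following property. Let $A,B,T\in\R^{n\times n}$ be symmetric positive definite, let $\eps,\delta\in(0,1]$, and put
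\[
 K=\frac{10\,n\kappa}{\delta},\qquad
 N=\Big\lceil\Big(\frac{2\ell\lambda_\ell}{\eps\lambda_1}\Big)^{C_*}\log K\Big\rceil .
\]
Assume that either
\[
 \text{(a)}\quad \ell=1\ \text{ and }\ \gamma\le\tfrac14,\qquad\text{or}\qquad
 \text{(b)}\quad \gamma^2\le\frac{\eps}{C_*N}.
\]
Let $X_0=\Omega G$ as in \eqref{eq:start}, where $\Omega$ is a Gaussian Khatri--Rao matrix with any number of factors and $C_*\ell^3N^2\le r\le n$. Then, with probability at least $1-\delta$, the iteration \eqref{eq:pinvit} satisfies
\[
 \lambda_j\le\theta_j^{(t)}\le(1+\eps)\lambda_j\qquad\text{for all }j\le\ell\text{ and }t\ge N.
\]
\end{theorem}

It is enough to take $\eps$ below the relative eigenvalue gaps, since the linear convergence estimates of \cite{KN,Ney} apply from then on. Any preconditioner with $\gamma<1$ can be made to satisfy the assumptions: $p$ steps of the stationary iteration give a symmetric $T_p$ with $I-T_pA=(I-TA)^p$. For fixed $\gamma$, case (a) needs $p=O(1)$. Case (b) needs $p=O(\log N)$, which grows like $\log\log(n\kappa)$.

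The proof compares two estimates for the sensitivity of the iterates. If the method has not converged, the current subspace is exponentially sensitive to some perturbation of $X_0$ (Section~\ref{sec:growth}). This sensitivity is already present for perturbations of $G$ (Section~\ref{sec:embed}). But exponential sensitivity to an entry of $G$ is improbable (Section~\ref{sec:line}).

\subsection{Normalization and monotonicity}

Replace $X$, $B$, $T$ by $A^{1/2}X$, $\lambda_1A^{-1/2}BA^{-1/2}$, $A^{1/2}TA^{1/2}$, and rescale $X_0$. We may then assume
\[
 A=I,\quad \lambda_1=\|B\|_2=1,\quad \lambda_n\le\kappa,\quad T=I-E,\quad\|E\|_2=\gamma\le\tfrac14,\quad X_0=S\Omega G,
\]
where $S$ is a fixed matrix with singular values in $[1/K,1]$. Let $u_1,\dots,u_n$ be orthonormal with $Bu_j=u_j/\lambda_j$.

For a subspace with orthonormal basis $Q$ and projector $P=QQ^\top$, put
\[
 D=Q^\top BQ,\qquad Y=BQD^{-1},\qquad R=Y-Q .
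\]
The Ritz values are the eigenvalues of $D^{-1}$. We have $Q^\top R=0$ and $Y^\top Y=I+R^\top R$. The next subspace is spanned by
\[
 X^+=Q+TR=EQ+TY=Y-ER .
\]
In particular $\sigma_{\min}(X^+)\ge3/4$. A superscript $+$ marks quantities of the next subspace, and a subscript $t$ those of the $t$th iterate. The following lemma is a quantitative form of the known monotonicity of the Ritz values~\cite{Ney}.

\begin{lemma}\label{lem:energy}
We have $\theta_j^+\le\theta_j$ for all $j$, $\prod_j(\theta_j/\theta_j^+)\ge1+\frac34\|R\|^2$, and $\|P^+-P\|\le2\|R\|$. Consequently,
\begin{equation}\label{eq:energy}
 \sum_{t\ge t_0}\min\{1,\|R_t\|^2\}\le2\ell\log\theta_\ell^{(t_0)}\le2\ell\log\kappa .
\end{equation}
\end{lemma}
\begin{proof}
Let $F=Y^\top Q^+$. From $(I-P^+)Y=(I-P^+)ER$ we get $FF^\top=Y^\top P^+Y\succeq I+(1-\gamma^2)R^\top R$. From $B\succeq BQD^{-1}Q^\top B=YDY^\top$ we get $D^+\succeq F^\top DF$. The min--max principle and determinants give the first two claims, and summing logarithms gives \eqref{eq:energy}. Finally, $\|P^+-P\|=\sqrt2\|(I-P^+)Q\|=\sqrt2\|(I-P^+)TR\|$.
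\end{proof}

\subsection{Sensitivity of unconverged iterates}\label{sec:growth}

A matrix $W$ with $W^\top X=0$ defines a linear functional on first-order variations of $\spann X$, namely $\langle W,\dot X\rangle=\langle WX^\top,\dot P\rangle$. We compute how one step pulls it back.

Let $W'$ satisfy $W'^\top X^+=0$, and vary $Q$ in a direction $V$ with $Q^\top V=0$. Then $\dot D=V^\top RD+Q^\top BV$ and
\[
 \dot X^+=EV+TBVD^{-1}-(X^+-EQ)\dot DD^{-1}.
\]
Hence $\langle W',\dot X^+\rangle=\langle W,V\rangle$, where
\begin{equation}\label{eq:adjoint}
 W=BZD^{-1}+(I-P)EW'+RH^\top,\qquad H=Q^\top EW',\qquad Z=TW'+QH .
\end{equation}
Note that $Z=W'-(I-P)EW'$. So $Y^\top Z=(X^+)^\top W'=0$, and therefore $Q^\top W=0$.

Write $Q_{i+1}=X_i^+\Gamma_i$, where $\|\Gamma_i\|_2\le4/3$. Given $W_t$ with $Q_t^\top W_t=0$, define $W_{t-1},\dots,W_0$ by applying \eqref{eq:adjoint} to $W'=W_{i+1}\Gamma_i^\top$. For every variation of the starting subspace we then have
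\begin{equation}\label{eq:pullback}
 \langle W_tQ_t^\top,\dot P_t\rangle=\langle W_0Q_0^\top,\dot P_0\rangle .
\end{equation}
Let $U=[u_1,\dots,u_\ell]$. Put $J=T^{-1}$ in case (a) and $J=I$ in case (b). We call $W_t$ \emph{admissible} if $Q_t^\top W_t=0$ and $W_t=J(UF+Q_tF')$ for $\ell\times\ell$ matrices with $\|F\|_2,\|F'\|_2\le2$.

\begin{proposition}\label{prop:growth}
There is $c>0$ with the following property. Let $\epsilon>0$, $\bar\epsilon=\min\{\epsilon,1\}$ and $t\ge1$. In case (b) assume $\gamma\le c\bar\epsilon$ and $t\gamma^2\le c\bar\epsilon$. If $\|R_t\|\le c\bar\epsilon^2$ and $\theta_j^{(t)}\ge(1+\epsilon)\lambda_j$ for some $j\le\ell$, then some admissible $W_t$ has
\[
 \|W_0\|\ge\frac{\bar\epsilon}{4\kappa^2}\,(1+\epsilon)^{t/16}.
\]
\end{proposition}
\begin{proof}
In both cases we construct a quadratic form that stays nonnegative under the pullback. We use the scalar identity
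\begin{equation}\label{eq:square}
 (m^2-\mu^2)\big[(mz+e)^2-\mu^2z^2\big]+\mu^2e^2=\big((m^2-\mu^2)z+me\big)^2\ge0 .
\end{equation}

\emph{Case (a).} Let $\mu=1+\epsilon/2$, $M_\rho=E+\rho\,T^{1/2}BT^{1/2}$, and
\[
 \psi_\rho(W)=W^\top T^{1/2}(M_\rho-\mu I)T^{1/2}W=(TW)^\top(\rho B-I)(TW)-\tfrac\epsilon2W^\top TW .
\]
Consider a step with Rayleigh quotients $\rho$ and $\rho^+$. Formula \eqref{eq:adjoint} becomes $T^{1/2}W=M_\rho T^{1/2}W'+2H\,T^{1/2}R$. Divide \eqref{eq:square} by $m+\mu>0$ and sum over an eigenbasis of $M_\rho$. This gives
\[
 \mu^{-2}\psi_\rho(W)\ge\psi_\rho(W')-4H^2R^\top T^{1/2}(M_\rho+\mu I)^{-1}T^{1/2}R .
\]
Put $v=TW'$. Then $|H|\le\|v\|/3$ and $M_\rho+\mu I\succeq I+E$, so the subtracted term is at most $\frac49\cdot\frac53\|R\|^2\|v\|^2$. If $\psi_{\rho^+}(W')\ge0$, then $\rho^+v^\top Bv\ge\|v\|^2$, and Lemma~\ref{lem:energy} gives
\[
 \psi_\rho(W')-\psi_{\rho^+}(W')=(\rho-\rho^+)\,v^\top Bv\ge\tfrac34\|R\|^2\|v\|^2 .
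\]
Since $\frac34>\frac{20}{27}$, we conclude that $\psi_{\rho^+}(W')\ge0$ implies $\psi_\rho(W)\ge\mu^2\psi_{\rho^+}(W')$.

Take $W_t=T^{-1}(u_1-\alpha Q_t)$, with $\alpha$ chosen so that $Q_t^\top W_t=0$. This is an orthogonal projection in the $T^{-1}$ inner product, so $|\alpha|\le\sqrt{5/3}$ and $W_t^\top TW_t\le4/3$. For $\rho=\theta_1^{(t)}$ we find
\[
 \psi_\rho(W_t)\ge\epsilon-3\|R_t\|-\tfrac23\epsilon\ge\epsilon/4 .
\]

It remains to account for the factors $|\Gamma_i|=1/\|X_i^+\|$. We have
\[
 \|X^+\|_{T^{-1}}^2=\|Q\|_{T^{-1}}^2+R^\top TR\le\big(1+\tfrac34\|R\|^2\big)^3\|Q\|_{T^{-1}}^2 ,
\]
so $\prod_i\|X_i^+\|^2\le\frac53\kappa^3$ by Lemma~\ref{lem:energy}. Also $\psi_\rho(W_0)\le\frac{25}{16}\kappa\|W_0\|^2$ for $\rho\le\kappa$. Altogether $\|W_0\|^2\ge\mu^{2t}\epsilon/(11\kappa^4)$, which implies the claim.

\emph{Case (b).} The operator $\mathcal A\zeta=B\zeta B^{-1}$ on $\R^{n\times n}$ is self-adjoint, with eigenvectors $u_iu_k^\top$ and eigenvalues $\lambda_k/\lambda_i$. For one step put
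\[
 \Xi'=W'(X^+)^\top,\qquad \Xi=WQ^\top,\qquad \zeta=ZY^\top .
\]
Both $\Xi'$ and $\zeta$ differ from $W'Y^\top$ by at most $\gamma\|W'Y^\top\|$, and $\|W'Y^\top\|^2=\|W'\|^2+\|W'R^\top\|^2$. Moreover $\mathcal A\zeta=BZD^{-1}Q^\top$. Hence \eqref{eq:adjoint} yields
\[
 \|\zeta-\Xi'\|\le3\gamma\|\zeta\|,\qquad\|\Xi-\mathcal A\zeta\|\le2\gamma\|\zeta\| .
\]
Let $\zeta_i$ belong to the step from $i-1$ to $i$, and let $\zeta_0=W_0Q_0^\top$. Then
\begin{equation}\label{eq:zeta}
 \zeta_{i-1}=\mathcal A\zeta_i+e_i,\qquad\|e_i\|\le2\gamma\|\zeta_i\|+3\gamma\|\zeta_{i-1}\| .
\end{equation}

Put $b=(1+\epsilon)^{1/4}$. For $1\le\mu\le b$ define
\[
 \psi_\mu(\zeta)=\big\langle\zeta,(\mathcal A^2-\mu^2)(\mathcal A^2+b^2)^{-1}\zeta\big\rangle
 =\|\zeta\|^2-(\mu^2+b^2)\big\langle\zeta,(\mathcal A^2+b^2)^{-1}\zeta\big\rangle .
\]
Suppose that $\psi_\mu(\zeta_i)\ge0$. Since $\frac{x-\mu^2}{x+b^2}\le\frac{x-\mu^2}{\mu^2+b^2}$ for $x\ge0$, we have $\|\mathcal A\zeta_i\|\ge\mu\|\zeta_i\|$. By \eqref{eq:zeta},
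\[
 \|\zeta_{i-1}\|\ge\mu(1-5\gamma)\|\zeta_i\|,\qquad\|e_i\|\le C\gamma\|\zeta_{i-1}\| .
\]
Dividing \eqref{eq:square} by $m^2+b^2$ gives $\psi_\mu(\zeta_{i-1})\ge-\|e_i\|^2\ge-C\gamma^2\|\zeta_{i-1}\|^2$. Thus $\psi_{\tilde\mu}(\zeta_{i-1})\ge0$, where $\tilde\mu^2+b^2=(\mu^2+b^2)/(1+C\gamma^2)$.

Each step therefore lowers $\mu^2$ by at most $Cb^2\gamma^2$. If we start from $\mu=b$ and $c$ is small, then $\mu^2\ge b$ for all $t$ steps. In every step $\|\zeta_i\|$ then grows by at least the factor $b^{1/2}(1-5\gamma)\ge b^{1/4}$.

It remains to find an admissible $W_t$ with $\psi_b(\zeta_t)\ge0$ and $\|\zeta_t\|\ge1/2$. Let $q_1,\dots,q_\ell$ be the Ritz vectors at time $t$, so that $\sum_i\|(\theta_iB-I)q_i\|^2=\|R_t\|^2$. Choose a unit vector $u\in\spann\{u_1,\dots,u_j\}$ orthogonal to $q_1,\dots,q_{j-1}$. For $i\ge j$ we have $\theta_iB-I\succeq\epsilon I$ on this span, so $\|P_tu\|\le\|R_t\|/\epsilon$. Define $W_t$ by
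\[
 W_tQ_t^\top=(u-P_tu)q_j^\top .
\]
The component of $q_j$ in the spectral subspace $\{\theta_jB>b^2\}$ has norm at most $\|R_t\|/(b^2-1)$. If $\tilde q$ is the rest of $q_j$, then $u\tilde q^\top$ lies in the spectral subspace $\{\mathcal A\ge b^2\}$. Hence $\zeta_t$ is within $Cc\bar\epsilon$ of a unit vector in this subspace. The operator defining $\psi_b$ has norm at most $1$, and on this subspace it is at least $(b^2-1)/(b^2+1)\ge\bar\epsilon/6$. Both requirements follow for small $c$.
\end{proof}

\subsection{An embedding property for vectors that depend on the sketch}\label{sec:embed}

To pass from perturbations of $X_0$ to perturbations of $G$, we must show that $\Omega^\top$ does not annihilate $S^\top W_0$, although $W_0$ depends on $\Omega$. Let
\[
 \mathcal E=\{\|\Omega\|\le K^2,\ \|G\|\le K^2\}.
\]
By Markov's inequality, $\mathcal E$ has probability at least $1-2K^{-2}$. We start with an oblivious bound that has a large distortion but a very small failure probability.

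\begin{lemma}\label{lem:inj}
Let $\Omega'$ be a Gaussian Khatri--Rao matrix with at least $4k$ columns, and let $\mathcal U\subset\R^n$ be a fixed subspace of dimension at most $k$. The probability that $\|\Omega'\|\le K^2$ and $\|\Omega'^\top u\|<K^{-7}\|u\|$ for some $u\in\mathcal U$ is at most $K^{-k}$.
\end{lemma}
\begin{proof}
For a matrix $M$ and a Gaussian vector $g$, the singular value decomposition and the convexity of $x^{-1/4}$ give
\[
 \mathbb E\|Mg\|^{-1/2}\le\|M\|^{-1/2}\,\mathbb E|g_1|^{-1/2}\le2\|M\|^{-1/2}.
\]
Contracting one factor at a time, we get $\mathbb E|\omega^\top u|^{-1/2}\le2^d\le n$ for a column $\omega$ and a unit vector $u$. With $\alpha=K^{-7}$, it follows that $\|\Omega'^\top u\|\le2\alpha$ has probability at most $(n\sqrt{2\alpha})^{4k}$. The unit sphere of $\mathcal U$ has an $(\alpha/K^2)$-net of size at most $(3K^2/\alpha)^k$. The union bound gives $(12n^4K^2\alpha)^k\le K^{-k}$.
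\end{proof}

Let $\mathcal V\subset\R^{n\times\ell}$ have dimension at most $h$. The columns of its members span a space of dimension at most $h\ell$, so the lemma applies to $\mathcal V$ with $k=h\ell$. The next lemma allows an affine dependence on the starting block.

\begin{lemma}\label{lem:affine}
Let $\mathcal W(X)=Z+\mathcal L(X)$ be a fixed affine map of $\R^{n\times\ell}$, and let $8h\ell\le r\le n$. Outside an event of probability $4K^{-h}$, we have on $\mathcal E$
\[
 \|\Omega^\top\mathcal W(\Omega G)\|\ge K^{-29}\|\mathcal W(\Omega G)\| .
\]
\end{lemma}
\begin{proof}
Put $W=\mathcal W(\Omega G)$ and $\sigma=\sigma_h(\mathcal L)$. We discard four events, each of probability at most $K^{-h}$.

The matrix $W$ is within $K^4\sigma$ of the span of $Z$ and the first $h-1$ left singular vectors of $\mathcal L$. Lemma~\ref{lem:inj}, applied to this span, gives
\begin{equation}\label{eq:low}
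 \|\Omega^\top W\|\ge K^{-7}\|W\|-2K^6\sigma .
\end{equation}

Next split $\Omega=[\Omega',\Omega'']$ into independent parts with at least $4h\ell$ columns each. Apply Lemma~\ref{lem:inj} to $\Omega''$ and the first $h$ right singular vectors of $\mathcal L$. It shows that the $h$th singular value of $G''\mapsto\mathcal L(\Omega''G'')$ is at least $K^{-7}\sigma$. Condition on $\Omega''$ and apply the lemma to $\Omega'$ and the first $h$ left singular vectors of this map. Then the $h$th singular value of $G''\mapsto\Omega'^\top\mathcal L(\Omega''G'')$ is at least $K^{-14}\sigma$. The same holds for $G\mapsto\Omega^\top\mathcal L(\Omega G)$, which contains this map as a submatrix.

Now condition on $\Omega$. The inequality $\|\Omega^\top W\|<K^{-15}\sigma$ confines $h$ independent standard Gaussian variables to intervals of length $2/K$. Outside an event of probability $K^{-h}$ we thus have $\sigma\le K^{15}\|\Omega^\top W\|$. Inserting this into \eqref{eq:low} proves the lemma.
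\end{proof}

The matrix $W_0$ is affine in $X_0$ once the small coefficient matrices of the iteration are frozen. There are few enough of these for a union bound. Let $\mathcal D_t=\max_{a,b}\|\partial P_t/\partial G_{ab}\|$.

\begin{proposition}\label{prop:embed}
Let $C\ell^3N^2\le r\le n$. With probability at least $1-4/K$, for all $1\le t\le N$ and all admissible $W_t$,
\[
 \|W_0\|\le K^C(1+\mathcal D_t).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:inj}, $\sigma_\ell(S\Omega)\ge K^{-8}$ on $\mathcal E$, except with probability $1/K$. An $\ell\times\ell$ Gaussian matrix has smallest singular value below $\tau$ with probability at most $\ell^{3/2}\tau$, since some column must then be within $\sqrt\ell\,\tau$ of the span of the others. Discarding another event of probability $1/K$, we have $Q_0=X_0F_0$ with $\|F_0\|_2\le K^{11}$.

Fix $t$ and put $X=\Omega G$. By \eqref{eq:adjoint}, the matrices $Q_i$ and $W_i$ obey recurrences of the form
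\begin{align*}
 Q_0&=SXF_0, & Q_{i+1}&=EQ_iF_{i1}+TBQ_iF_{i2},\\
 W_t&=J(UF+Q_tF'), & W_i&=EW_{i+1}F_{i3}+BTW_{i+1}F_{i4}+Q_iF_{i5}+BQ_iF_{i6}.
\end{align*}
The actual values of $F_{i1},\dots,F_{i6}$ are
\[
 \Gamma_i,\quad D_i^{-1}\Gamma_i,\quad\Gamma_i^\top,\quad\Gamma_i^\top D_i^{-1},\quad-H_i-H_i^\top,\quad H_iD_i^{-1}+D_i^{-1}H_i^\top .
\]
The first four have spectral norm at most $K$. Since $\|W_i\|\le K\|W_{i+1}\|$, the last two have norm at most $K^{t+2}$.

Regard the $6t+3$ coefficient matrices as a free parameter $p$ that ranges over these balls. For each $p$, the recurrences define a deterministic affine map $\mathcal W_p(X)=S^\top W_0$. For $\|X\|\le K^4$ its value is bounded by $K^{Ct}$, and it is affine in each coefficient matrix separately. So it is Lipschitz in $p$ with constant $K^{Ct}$. Hence there is a deterministic set of at most $K^{C\ell^2t^2}$ parameters that approximates every $\mathcal W_p(X)$ to within $K^{-3}$.

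Apply Lemma~\ref{lem:affine} with $h=\lfloor r/(8\ell)\rfloor$ to all of these parameters and all $t\le N$. The total failure probability is at most $1/K$. For the actual parameter we obtain
\[
 \|\Omega^\top S^\top W_0\|\ge K^{-29}\|S^\top W_0\|-1\ge K^{-30}\|W_0\|-1 .
\]
By \eqref{eq:pullback}, the entries of $\Omega^\top S^\top W_0F_0^\top$ are $\langle W_tQ_t^\top,\partial P_t/\partial G_{ab}\rangle$. The claim follows from $\|F_0^{-1}\|_2=\|X_0\|_2\le K^4$ and $\|W_t\|\le6\sqrt\ell$.
\end{proof}

\subsection{Sensitivity along a line of starting blocks}\label{sec:line}

Condition on $\Omega$ and on all entries of $G$ except one, which we call $s$. The starting block is an affine function of the standard Gaussian variable $s$, and almost surely it has full rank for all but finitely many $s$. We write $P_t(s)$ for the resulting projectors, extended by continuity. A first bound comes from their degree.

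\begin{lemma}\label{lem:degree}
Let $\nu_t=(3\ell)^{t+1}$ and $\beta>0$. With probability at least $1-\beta$, the rational function $P_t$ is bounded by $3\sqrt\ell$ on the complex disc of radius $\beta/(2\nu_t^2)$ about $s$. In that case $\|P_t'(s)\|\le6\sqrt\ell\,\nu_t^2/\beta$.
\end{lemma}
\begin{proof}
After multiplication by $\det(X^\top BX)$, a step of \eqref{eq:pinvit} is a polynomial map of degree $2\ell+1$. So $P_t$ has at most $2\ell(2\ell+1)^t\le\nu_t$ poles, counted with multiplicity. On the real axis $\|P_t\|=\sqrt\ell$. For $\operatorname{Im}z\ge0$, the maximum principle gives
\[
 \|P_t(z)\|\le\sqrt\ell\,\prod_k\frac{|z-\bar z_k|}{|z-z_k|},
\]
where $z_k$ runs over the poles in the upper half-plane. With probability at least $1-\beta$, the point $s$ has distance at least $\beta/\nu_t$ from all poles. On the stated disc the product is then at most $\big(\frac{2\nu_t+1}{2\nu_t-1}\big)^{\nu_t}\le3$. The lower half-plane is symmetric, and Cauchy's estimate bounds the derivative.
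\end{proof}

This bound beats Proposition~\ref{prop:growth} only for large $\epsilon$. Once the Ritz values are bounded, however, the exponential rate can be made arbitrarily small at a polynomial price that does not depend on $n$. The following result is proved in the appendix.

\begin{proposition}\label{prop:slow}
Let $L\ge2\ell$ and $\beta\in(0,1/2]$, and let $t_0\ge0$ and $m\ge1$ be integers. Outside an event of probability $4\beta$, the inequality $\theta_\ell^{(t_0)}\le L/2$ implies, for all $t\ge t_0$,
\[
 \log\|P_t'(s)\|\le2t_0\log(3\ell)+C\,\frac{\log(Lm)}m\,t+(Lm)^C\log(1/\beta).
\]
\end{proposition}

\subsection{Proof of the convergence theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_1$ be a large absolute constant, and set
\[
 t_0=\lceil C_1\ell\log K\rceil,\qquad L=2(3\ell)^{48}\lambda_\ell,\qquad m=\lceil(C_1L/\eps)^2\rceil,\qquad\beta=K^{-4}.
\]
We choose $C_*$ large in terms of $C_1$, so that in particular $N\ge2t_0$ and $N\ge1/\eps$. In case (b), the conditions on $\gamma$ in Proposition~\ref{prop:growth} then hold for all $t\le N$ and $\epsilon\ge\eps$.

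Apply Lemma~\ref{lem:degree} for all $1\le t\le N$, and Proposition~\ref{prop:slow}, to each of the $r\ell$ entries of $G$. Since $r,\ell,N\le n$, the failure probability is at most $5n^3\beta\le1/K$. Together with Proposition~\ref{prop:embed}, all conclusions hold with probability at least $1-5/K\ge1-\delta$. We argue on this event.

Suppose first that $\theta_\ell^{(t_0)}>L/2$. By \eqref{eq:energy}, some $t\in[t_0/2,t_0]$ has $\|R_t\|\le c$. By monotonicity, Proposition~\ref{prop:growth} applies at time $t$ with $1+\epsilon=(3\ell)^{48}$. With Proposition~\ref{prop:embed} and Lemma~\ref{lem:degree}, it gives
\[
 (3\ell)^{3t}\le K^C(1+\mathcal D_t)\le K^C(3\ell)^{2t}.
\]
This is false for large $C_1$. Hence $\theta_\ell^{(t_0)}\le L/2$.

Suppose next that $\theta_j^{(N)}>(1+\eps)\lambda_j$ for some $j$. By \eqref{eq:energy}, some $t\in[N/2,N]$ has $\|R_t\|\le c\eps^2$. Our choice of $m$ makes the rate in Proposition~\ref{prop:slow} at most $\eps/64$. Propositions~\ref{prop:growth}, \ref{prop:embed} and~\ref{prop:slow} now give
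\[
 \frac{\eps t}{32}\le\frac t{16}\log(1+\eps)\le\frac{\eps t}{64}+(Lm)^C\log K .
\]
Since $Lm$ is bounded by a fixed power of $2\ell\lambda_\ell/\eps$, this is false for large $C_*$. The claim for $t\ge N$ follows by monotonicity.
\end{proof}

\begin{remark}[Truncation]
Suppose that after each step the subspace is replaced by any other whose projector differs by at most $K^{-CN}$, for example through low-rank truncation. Lemma~\ref{lem:chart}(i) with $L=K$ shows that the perturbed and exact projectors differ by at most $K^{-2N}$ at step $N$. Theorem~\ref{thm:main} therefore still holds at $t=N$, with $2\eps$ in place of $\eps$.
\end{remark}

\section{Conclusions}

For preconditioned eigensolvers, a good overlap with the wanted eigenvectors does not justify a structured starting vector: single-vector LOBPCG can fail on all rank-one vectors at once. For PINVIT with a sufficiently good preconditioner, mixing polylogarithmically many Khatri--Rao columns gives global convergence in a logarithmic number of steps, for every tensor order.

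The two results do not meet. The counterexample uses $B\ne I$ and a preconditioner outside the range of Theorem~\ref{thm:main}. We have no general convergence theorem for LOBPCG, and we do not know whether $r=\ell$ suffices for PINVIT. For $\ell>1$ our condition on $\gamma$ depends weakly on $n$. This dependence enters only through Proposition~\ref{prop:growth}. The constants in our bounds are far too large to guide the choice of $r$ in practice, and we do not bound the ranks of later iterates.

\section{Appendix}

This section proves Proposition~\ref{prop:slow}. For complex $X$ put
\[
 \pi(X)=X(X^\top X)^{-1}X^\top,\qquad f(X)=EX+TBX(X^\top BX)^{-1}X^\top X,
\]
with transposes taken without conjugation. Near a real projector $P=QQ^\top$ we use the coordinate $V$, defined by $\tilde P=\pi(Q+V)$ and $Q^\top V=0$. Its inverse is $V=\tilde PQ(Q^\top\tilde PQ)^{-1}-Q$. Both formulas are holomorphic and $C$-Lipschitz on complex balls of radius $c$.

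\begin{lemma}\label{lem:chart}
Let $P=QQ^\top$ have $\theta_\ell\le L$, where $L\ge2\ell$. There is $\Lambda=L^C$ with the following properties.
\begin{itemize}
\item[(i)] The step $\tilde P\mapsto\pi(f(\tilde PQ))$ is holomorphic and $\Lambda$-Lipschitz on the complex ball $\|\tilde P-P\|\le1/\Lambda$.
\item[(ii)] Let $\|R\|\le1/\Lambda$. There is a Hilbert norm $|\cdot|$, within a factor $2$ of $\|\cdot\|$, such that for complex $|V|\le1/\Lambda$ the step has the form $V\mapsto\mathcal MV+e(V)$. Here $\mathcal M$ is self-adjoint with norm at most $\Lambda$, and $e$ is holomorphic with $|e(V)|\le\Lambda(\|R\|+|V|^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
At the centre, the inverted matrices satisfy $D\succeq I/L$ and $(X^+)^\top X^+\succeq\frac9{16}I$, and all factors have norm at most $L^C$. Neumann series give (i).

For (ii), use $Q^\top BV=DR^\top V$. Up to errors of size $L^C(\|R\|+\|V\|^2)$, we get
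\[
 f(Q+V)\approx Q+V+T\mathcal HV,\qquad\mathcal HV=(I-P)BVD^{-1}-V .
\]
Up to errors of the same size, the new coordinate $(I-P)f\,(Q^\top f)^{-1}$ equals $\mathcal MV=V+T_\perp\mathcal HV$, where $T_\perp$ is the compression of $T$ to the range of $I-P$. The operator $\mathcal H$ is self-adjoint for the Frobenius inner product. So $\mathcal M$ is self-adjoint for $|V|=\|T_\perp^{-1/2}V\|$.
\end{proof}

The Lipschitz bound in (i) allows the domain on which a curve is holomorphic and bounded to shrink by a factor $\Lambda^m$ in $m$ steps. The next lemma shows that it shrinks only by a constant factor if the real points of the curve hardly move on average. Functions are called holomorphic on a closed set if they are so on a neighbourhood of it.

\begin{lemma}\label{lem:strip}
Let $\Lambda\ge2$ and $0<\eta\le(300\,m^{3/2}\Lambda^5)^{-1}$. Let $\mathcal M$ be self-adjoint with norm at most $\Lambda$. Let $e$ be holomorphic on the ball $|V|\le1/\Lambda$, with $|e(V)|\le\Lambda(\eta^2+|V|^2)$. Let $V_0(z)$ be $2\pi$-periodic, holomorphic and bounded by $\eta^2$ for $|\operatorname{Im}z|\le1$, and put $V_{i+1}=\mathcal MV_i+e(V_i)$. Assume that
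\begin{equation}\label{eq:mean}
 \frac1{2\pi}\int_0^{2\pi}|V_k(z)|^2\,dz\le\eta^4
\end{equation}
for every $k\le3m$ such that $V_0,\dots,V_k$ stay in the ball for all real $z$. Then $V_m$ is holomorphic and bounded by $\eta$ for $|\operatorname{Im}z|\le1/4$.
\end{lemma}
\begin{proof}
Let $w=1/(4m)$. We prove the following statement by induction on $h\le2m$:
\[
 \text{for all }i\le h,\ V_i\text{ is holomorphic and bounded by }\eta\text{ for }|\operatorname{Im}z|\le(h-i)w .
\]
The case $h=0$ is clear, and the case $h=2m$, $i=m$ is the lemma.

Assume the statement for some $h<2m$, and put $k=h+2\le3m$. One step maps a ball of radius $\varrho\in[\eta,1/\Lambda]$ into the ball of radius $2\Lambda\varrho$. Apply this twice to $V_{i-2}$, or use the bound on $V_0$ if $i<2$. For all $i\le k$, it follows that $V_i$ is holomorphic and bounded by $4\Lambda^2\eta$ for $|\operatorname{Im}z|\le(k-i)w$. On this strip $|e(V_i)|\le17\Lambda^5\eta^2$. Moreover, \eqref{eq:mean} holds for $k$.

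Consider the weighted Fourier coefficients
\[
 a_i(\xi)=\exp\big((k-i)w|\xi|\big)\widehat{V_i}(\xi),\qquad
 b_i(\xi)=\exp\big((k-i-1)w|\xi|\big)\widehat{e(V_i)}(\xi),\qquad\xi\in\mathbb Z .
\]
Parseval's identity on the boundary lines of the strips bounds their $\ell^2$ norms:
\[
 |a_0|\le\sqrt2\,\eta^2,\qquad|a_k|\le\eta^2,\qquad|b_i|\le17\sqrt2\,\Lambda^5\eta^2 .
\]
They satisfy $a_{i+1}=\mathcal Na_i+b_i$, where $(\mathcal Na)(\xi)=\exp(-w|\xi|)\mathcal Ma(\xi)$ is self-adjoint. On the spectral subspace $|\mathcal N|\le1$ we solve this recurrence forward from $a_0$. On its orthogonal complement we solve it backward from $a_k$. This gives
\[
 |a_i|\le|a_0|+|a_k|+\sum_{j<k}|b_j|\le100\,m\Lambda^5\eta^2 .
\]
For $i\le k-1$ and $|\operatorname{Im}z|\le(k-1-i)w$, the Cauchy--Schwarz inequality now yields
\[
 |V_i(z)|\le\Big(\sum_\xi\exp(-2w|\xi|)\Big)^{1/2}|a_i|\le3\sqrt m\,|a_i|\le\eta .
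\]
This is the statement for $h+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Take $\Lambda$ from Lemma~\ref{lem:chart}. Let $\eta=(Lm)^{-C}$ with $C$ large, and let $\eta_0=\eta^7$. Call an interval $I$ with midpoint $s_I$ \emph{regular at time $t$} if
\begin{itemize}
\item $\theta_\ell^{(t)}\le L$ on $I$, and
\item $P_t$ is holomorphic and within $\eta_0$ of $P_t(s_I)$ on the disc $|z-s_I|\le|I|$.
\end{itemize}
Call it \emph{quiet} if the mean of $\sum_{i<3m}\|R_{t+i}\|^2$ over $I$ is at most $\eta_0^2$.

\emph{Step 1. A regular interval splits into at most $L^{Cm}$ equal parts that are regular at time $t+m$.}
If we use $q\ge2$ parts, the Schwarz lemma bounds the variation of $P_t$ on the disc of each part by $4\eta_0/q$. Apply Lemma~\ref{lem:chart}(i) $m$ times along the orbit of the midpoint of that part. The choice $q=\lceil4\Lambda^m\rceil$ suffices.

\emph{Step 2. If the interval is also quiet, $(Lm)^C$ parts suffice.}
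Some $s_*\in I$ has $\|R_t(s_*)\|\le\eta_0$. Use the coordinate $V$ centred at $P_t(s_*)$, and substitute $s=s_I+\frac12|I|\cos z$. Since $\cosh1<2$, the coordinate $V_0(z)$ of $P_t(s)$ is holomorphic and bounded by $C\eta_0\le\eta^2$ for $|\operatorname{Im}z|\le1$.

As long as the real iterates stay in the coordinate ball, Lemma~\ref{lem:energy} gives
\[
 |V_k|\le C\Big(\eta_0+\sum_{i<k}\|R_{t+i}\|\Big).
\]
For $k\le3m$, the mean of $|V_k|^2$ over $I$ is therefore at most $Cm\eta_0^2$. We have $|V_k|\le1$, and the weight $(1-x^2)^{-1/2}$ lies in $L^{3/2}(-1,1)$. By H\"older's inequality, the left-hand side of \eqref{eq:mean} is at most $C(m\eta_0^2)^{1/3}\le\eta^4$.

Lemma~\ref{lem:strip} now shows that $P_{t+m}$ is holomorphic and within $C\eta$ of $P_t(s_*)$ on the image of the strip $|\operatorname{Im}z|\le1/4$. This ellipse contains the $|I|/100$-neighbourhood of $I$. By the Schwarz lemma, $\lceil C/\eta_0\rceil$ equal parts are regular at time $t+m$.

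\emph{Step 3. Few stages are not quiet.}
Let $I_0$ be regular at time $t_0$, and let $s$ be uniformly distributed on $I_0$. Subdivide repeatedly, by Step 2 for quiet intervals and by Step 1 otherwise. This gives nested intervals $I_j\ni s$ that are regular at the times $t_0+jm$.

On $I_0$ we have $\|R_t\|^2\le\ell L^2$ for $t\ge t_0$, so \eqref{eq:energy} gives $\sum_{t\ge t_0}\|R_t\|^2\le L^5$. The indicator that $I_j$ is not quiet is at most
\[
 \eta_0^{-2}\,\mathbb E\Big[\sum_{i<3m}\|R_{t_0+jm+i}\|^2\,\Big|\,I_j\Big].
\]
Hence, conditionally on any $I_j$, the expected number of stages from $j$ onwards that are not quiet is at most $M=\lceil3L^5/\eta_0^2\rceil$. By Markov's inequality, this number reaches $2M$ with conditional probability at most $1/2$. Restart after every $2M$ such stages. It follows that their total number reaches $2Mk$ with probability at most $2^{-k}$.

Thus, with probability at least $1-\beta$, for all $j$,
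\begin{equation}\label{eq:length}
 \log\big(|I_0|/|I_j|\big)\le Cj\log(Lm)+(Lm)^C\log(1/\beta).
\end{equation}
Regularity gives $\|P_{t_0+jm}'(s)\|\le1/|I_j|$. At intermediate times we lose at most a further factor $\Lambda^m$.

\emph{Step 4. The initial intervals.}
Partition $\R$ into intervals of length $\beta\eta_0/(48\sqrt\ell\,\nu_{t_0}^2)$, and let $I_0$ be the one that contains the Gaussian variable $s$. Outside an event of probability $2\beta$, the conclusion of Lemma~\ref{lem:degree} holds at time $t_0$, and $|s|\le1/\beta$. The Schwarz lemma then gives the second condition for regularity of $I_0$.

If $\theta_\ell^{(t_0)}(s)\le L/2$, the first condition holds as well. Indeed, $1/\theta_\ell$ is the $\ell$th largest eigenvalue of $PBP$, so it varies by at most $4\eta_0\le1/L$ on $I_0$.

On each interval of the partition that meets $[-1/\beta,1/\beta]$, the Gaussian density varies by a factor of at most $2$. The exceptional sets of Step 3 in the regular intervals among them therefore have total Gaussian measure at most $2\beta$. Finally,
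\[
 \log(1/|I_0|)\le2t_0\log(3\ell)+C\log(Lm/\beta).
\]
Adding this to \eqref{eq:length} proves the proposition.
\end{proof}

\end{document}
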